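# Min-Stable Multivariate Weibull Distributions with Independent Radial and Angular Parts

Claude

*Autonomous unpublished manuscript*

**Summary.**

The multivariate Weibull distribution studied by Lee and Wen (2006) factors into a radial part and an independent angular part. All min-stable multivariate Weibull distributions with this property are determined, in every dimension and without smoothness assumptions. Their family is the only one that is not singular. The others are shock models, possibly under a common positive stable stress, whose coefficient rows generate a tropical linear space. The radial part always has the mixed gamma law of Lee and Wen, with the dimension replaced by the rank of that space. The classification is extended to positive random vectors whose survival function depends only on a monotone homogeneous gauge, and is applied to failure times in a network.

## 1. Introduction

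Lee and Wen (2006) studied the survival function

$$S(x_1,\ldots,x_n)=\exp\left\{-\left[\sum_{j=1}^n\left(\frac{x_j}{\lambda_j}\right)^{\gamma_j/\alpha}\right]^\alpha\right\},\qquad 0<\alpha\le 1,\quad \lambda_j,\gamma_j>0, \tag{1}$$

which goes back to Hougaard (1986). They showed that $y_n=-\log S(X)$ has a mixed gamma distribution and is independent of the proportions in which the $n$ terms contribute to the sum. Their formula for the general moment rests on this independence. We ask which other multivariate Weibull distributions have it.

Let $n\ge2$. Powers, maxima and inequalities of vectors are taken coordinatewise. A *gauge* is a continuous, nondecreasing function $\ell:[0,\infty)^n\to[0,\infty)$ that is homogeneous of degree one and equals 1 at the unit coordinate vectors. A random vector $V$ in $(0,\infty)^n$ *has gauge* $\ell$ if, for some function $\psi$,

$$P(V>z)=\psi(\ell(z)),\qquad z\ge0.$$

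Its radial and angular parts are $R_V=\ell(V)$ and $\Theta_V=V/\ell(V)$. We say that $V$ *splits* if they are independent.

A vector $X$ is *min-stable multivariate Weibull* if the standardized vector $Z$, with $Z_j=(X_j/\lambda_j)^{\gamma_j}$, has survival function $e^{-\ell}$ for some gauge $\ell$. Equivalently, $Z$ has unit exponential margins and all its weighted minima are exponential. The gauges that occur here are the stable tail dependence functions, and their class is denoted by $\mathcal L$. The radial part of $Z$ is $-\log S(X)$.

The answer involves a class of matrices. Let $A=(a_{je})$ be a nonnegative $n\times m$ matrix with unit row sums. Let $L(A)$ be the set of coordinatewise maxima of nonnegative multiples of its rows. We call $A$ *matroidal* if the following elimination property holds.

> If $u,v\in L(A)$ and $u_e=v_e>0$, there is $w\in L(A)$ such that $w_e=0$, $w\le\max(u,v)$, and $w_f=\max(u_f,v_f)$ whenever $u_f\ne v_f$.

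This says that $-\log L(A)$ is a tropical linear space, that is, the set of vectors of a valuated matroid (Murota and Tamura, 2001, Theorem 3.4; Maclagan and Rincón, 2018, Section 2.1).

**Theorem 1.** *For a min-stable multivariate Weibull vector $X$, the following are equivalent.*

*(a) Some positive measurable function of $Z$, homogeneous of degree one, is independent of the direction $Z/(Z_1+\cdots+Z_n)$.*

*(b) $Z$ splits.*

*(c) For some $0<\alpha\le1$ and some matroidal matrix $A$,*

$$S(x_1,\ldots,x_n)=\exp\left\{-\left[\sum_{e=1}^m\max_{j}\,a_{je}\left(\frac{x_j}{\lambda_j}\right)^{\gamma_j/\alpha}\right]^\alpha\right\}. \tag{2}$$

*Every function in (c) is a survival function. Either it reduces to (1), or almost surely some ratio $Z_i/Z_j$, $i\neq j$, lies in a fixed finite set. In particular, if (a) holds and the law of $X$ is not singular, then $S$ is of the form (1).*

Min-stability can be dropped. Put

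$$\ell_A(z)=\sum_{e=1}^m\max_j a_{je}z_j,\qquad \ell^{(\beta)}(z)=\ell(z^{1/\beta})^\beta\quad(\beta>0).$$

**Theorem 2.** *A positive random vector $V$ with gauge $\ell$ splits if and only if $\ell=\ell_A^{(\alpha)}$ for some $\alpha>0$ and some matroidal $A$. If $V$ splits and its law is not singular, then $\ell(z)=(\sum_j z_j^{1/\alpha})^\alpha$ and $\Theta_V^{1/\alpha}$ is uniform on the unit simplex.*

Earlier work concerns sufficiency. The factorization of (1) is due to Lee (1979) for $n=2$; see also Lu and Bhattacharyya (1990). For general $n$ it appears in Shi (1995) and in Lee and Wen (2006). McNeil and Nešlehová (2009) and Mai and Wang (2021) gave stochastic decompositions for general $\psi$ when the gauge is an $\ell_1$ or an $\ell_p$ norm.

For $n=2$, Ghoudi, Khoudraji and Rivest (1998) found the conditional law of the radial part given the direction. For smooth $\ell$ their formula reduces splitting to the constancy of $\ell\,\partial_1\partial_2\ell/(\partial_1\ell\,\partial_2\ell)$, an equation solved by Arrow, Chenery, Minhas and Solow (1961). We know of no earlier converse for $n\ge3$, where the nontrivial singular solutions first appear. Genest and Rivest (1989) and Ressel (2022) characterized the dependence structure of (1) by other properties. Our question is of the type introduced by Lukacs (1955), with min-stability in place of independence of the components.

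Section 2 expresses splitting through the number of fatal shocks. Section 3 removes the stable stress, section 4 shows that finitely many types of shock remain, and section 5 identifies their coefficient matrices. The proofs are completed in section 6, followed by the general moment in section 7 and an application in section 8.

## 2. The Number of Fatal Shocks

Let $\Delta=\{\omega\ge0:\sum_j\omega_j=1\}$. By the spectral representation (Resnick, 1987, Proposition 5.11), a gauge belongs to $\mathcal L$ if and only if

$$\ell(z)=\int_\Delta\max_j\omega_jz_j\,H(d\omega)$$

for a finite measure $H$. Then $\int\omega_j\,dH=1$ and $H(\Delta)=n$. It follows that $\mathcal L$ contains every gauge of the form $E\max_jz_jY_j$ with $Y\ge0$ integrable. By weak compactness, $\mathcal L$ is also closed under pointwise limits.

Fix $\ell\in\mathcal L$ and take a Poisson process of *shocks* $(t,\omega)$ on $(0,\infty)\times\Delta$ with intensity $dt\,H(d\omega)$. Put

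$$Z_j=\min_{(t,\omega)}t/\omega_j,\qquad t/0=\infty.$$

The set of $(t,\omega)$ with $t/\omega_j\le z_j$ for some $j$ has measure $\ell(z)$, so $Z$ has survival function $e^{-\ell}$. Write $R=R_Z$ and $\Theta=\Theta_Z$.

For each $j$, the finite values $t/\omega_j$ form a unit rate Poisson process. The minimum is therefore almost surely attained by one shock, which we call *fatal* to $j$. Let $K$ be the number of distinct fatal shocks. It is the number of blocks in the hitting scenario of Wang and Stoev (2011) and Dombry and Eyi-Minko (2013). For (1), the law of this partition was identified by Stoev and Wang (2019).

We use a scaling argument of a standard kind (Møller and Zuyev, 1996). Given marks $\omega^1,\ldots,\omega^k$ and $t\in(0,\infty)^k$, put $z_j(t)=\min_it_i/\omega^i_j$. Let $C(\omega^1,\ldots,\omega^k)$ be the cone of those $t$ for which each of these minima is finite and attained once, and each $i$ attains at least one of them. Such $k$ shocks are the fatal ones when no other shock has $t/\omega_j\le z_j$ for any $j$. The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) gives, for measurable $\varphi\ge0$,

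$$E[\varphi(Z);K=k]=\frac1{k!}\int_{\Delta^k}\int_{C(\omega^1,\ldots,\omega^k)}\varphi(z(t))\,e^{-\ell(z(t))}\,dt\,dH^{\otimes k}. \tag{3}$$

Since $z(ct)=cz(t)$, the right side is $\int\varphi\,e^{-\ell}d\mu_k$ for a measure satisfying $\mu_k(cD)=c^k\mu_k(D)$. Taking $\varphi=1$ shows that $\mu_k\{\ell\le1\}$ is finite. Hence $\mu_k\{\ell\le\rho,\ z/\ell\in D\}$ is a finite constant times $\rho^k$, and

$$P(K=k,\ \Theta\in D,\ R\in d\rho)=P(K=k,\ \Theta\in D)\,\frac{\rho^{k-1}e^{-\rho}}{\Gamma(k)}\,d\rho. \tag{4}$$

Summing over $k$ and using the linear independence of the gamma densities, we obtain the following criterion.

**Lemma 1.** *A vector $Z$ with survival function $e^{-\ell}$, $\ell\in\mathcal L$, splits if and only if $K$ is independent of $\Theta$.*

## 3. The Removal of the Stress

If $V$ has gauge $\ell$ and $\beta>0$, then directly from the definitions,

$$V^\beta\text{ has gauge }\ell^{(\beta)},\text{ radial part }R_V^\beta\text{ and angular part }\Theta_V^\beta. \tag{5}$$

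Thus powers preserve splitting. Also $(\ell^{(\beta)})^{(\beta')}=\ell^{(\beta\beta')}$.

We first show that $\psi$ plays no role. Let $\ell\in\mathcal L$, let $Z$ be as in section 2, and let $V$ have gauge $\ell$. Take a copy $U$ of $V_1$ and a unit exponential variable $\xi$, independent of each other and of $Z$ and $V$. Since $\psi(t)=P(U>t)$,

$$P(UZ>z)=Ee^{-\ell(z)/U}=P(U\xi>\ell(z))=E\psi(\ell(z)/\xi)=P(\xi V>z).$$

So $(UR,\Theta)$ and $(\xi R_V,\Theta_V)$ have the same law. For real $u$ and Borel $D$, this gives

$$E[U^{iu}]\,\mathrm{Cov}\big(R^{iu},1_D(\Theta)\big)=\Gamma(1+iu)\,\mathrm{Cov}\big(R_V^{iu},1_D(\Theta_V)\big).$$

If $Z$ splits, the right covariance vanishes because $\Gamma$ has no zeros. If $V$ splits, the left covariance vanishes for $u$ near 0. By (4) it is a linear combination of the analytic functions $\Gamma(k+iu)$, so it vanishes for all $u$. This proves the next statement.

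**Lemma 2.** *Let $V$ have gauge $\ell\in\mathcal L$, and let $Z$ have survival function $e^{-\ell}$. Then $\Theta_V$ and $\Theta_Z$ have the same law, and $V$ splits if and only if $Z$ does.*

Next, let $\ell$ be any gauge, and suppose that $V$ has gauge $\ell$ and splits. We recover $\ell$ from a moment of the angular part, as Eaton (1981) did for linear combinations in place of minima. In this derivation write $\Theta=\Theta_V$. For $z\ne0$ put

$$M_z=\max_jz_j/\Theta_j,\qquad T_z=\log\{M_z/\ell(z)\}.$$

Since $z\le M_z\Theta$ and $\ell(\Theta)=1$, we have $T_z\ge0$. Moreover,

$$P(R_V/M_z>t)=P(V>tz)=\psi(t\ell(z)),$$

so the law of $\log R_V-T_z$ does not depend on $z$. The two terms are independent. Hence the characteristic functions of $T_z$ and $T_{z'}$ agree near 0, where that of $\log R_V$ has no zeros. Their difference extends continuously to the closed upper half-plane and is analytic inside it. By Schwarz reflection it vanishes identically. Therefore

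$$M_z\overset d=\ell(z)/\Theta_1. \tag{6}$$

If $s>0$ and $E\Theta_1^{-s}<\infty$, then (6) gives

$$\ell^{(s)}(z)=E\Big[\max_jz_j\Theta_j^{-s}\Big]\Big/E\Theta_1^{-s},$$

and so $\ell^{(s)}\in\mathcal L$.

To see that such an $s$ exists, put $c=\ell(1,\ldots,1)\ge1$ and $G(\varepsilon)=P(\Theta_1\le\varepsilon)$. By (6), every $\Theta_j$ has distribution function $G$, and $P(\min_j\Theta_j\le\varepsilon)=G(c\varepsilon)$. Since $1=\ell(\Theta)\le c\max_j\Theta_j$, at most $n-1$ coordinates can be at most $\varepsilon$ when $\varepsilon<1/c$. Counting them in expectation gives

$$nG(\varepsilon)\le(n-1)G(c\varepsilon)\le(n-1)G(2c\varepsilon).$$

Hence $G((2c)^{-k})\le(1-1/n)^k$ for all $k\ge 1$, and small negative moments are finite. We have shown the following.

**Lemma 3.** *Let $V$ have gauge $\ell$ and split, with angular part $\Theta$. Then (6) holds, and $E\Theta_1^{-s}<\infty$ for some $s>0$. For every such $s$, $\ell^{(s)}\in\mathcal L$.*

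We now take $s$ as large as possible. Let $\ell\in\mathcal L$, return to the notation of section 2, and suppose that $Z$ splits. Define the polynomial

$$q(s)=\sum_{k=1}^nP(K=k)\prod_{i=1}^{k-1}\left(1-\frac si\right),\qquad\text{so that}\quad q(1)=P(K=1).$$

By (4), $ER^{-s}=\Gamma(1-s)q(s)$ for $s<1$. Since $Z_j=R\Theta_j$ is unit exponential,

$$q(s)\,E\Theta_j^{-s}=1,\qquad s<1. \tag{7}$$

Note that $\Theta_j\le1$. If $K=1$ almost surely, then $q\equiv1$, every $\Theta_j$ equals 1, and $\ell(z)=\max_jz_j$.

Otherwise $q$ is not constant. Let $\sigma=\sup\{s:E\Theta_1^{-s}<\infty\}\ge1$. By analytic continuation, (7) with $j=1$ holds for $\operatorname{Re}s<\sigma$. Thus $0<q\le1$ on $[0,\sigma)$, which forces $\sigma<\infty$.

Landau's theorem says that the Laplace transform of a positive measure on $[0,\infty)$ is singular at its abscissa of convergence, when that is finite (Widder, 1941, Chapter II, Theorem 5b). Apply it to the law of $-\log\Theta_1$. If $q(\sigma)\ne0$, then $1/q$ would continue $E\Theta_1^{-s}$ analytically through $\sigma$. Hence $q(\sigma)=0$.

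By Lemma 3, $\ell^{(s)}\in\mathcal L$ for $0<s<\sigma$. Letting $s\uparrow\sigma$ gives $\ell^{(\sigma)}\in\mathcal L$. Let $\tilde Z$ have survival function $\exp(-\ell^{(\sigma)})$. By (5) and Lemma 2, applied to $V=Z^\sigma$, the vector $\tilde Z$ splits and its angular part has the law of $\Theta^\sigma$. By (7), its polynomial is $\tilde q(s)=q(\sigma s)$. Therefore $\tilde q(1)=0$, which gives the reduction we need.

**Lemma 4.** *Let $Z$ have survival function $e^{-\ell}$, $\ell\in\mathcal L$, and split. Either $\ell(z)=\max_jz_j$, or there is $\sigma\ge1$ such that $\ell^{(\sigma)}\in\mathcal L$ and the vector with survival function $\exp(-\ell^{(\sigma)})$ splits and almost surely has at least two fatal shocks.*

## 4. The Spectral Measure

In this section $Z$ is as in section 2, $Z$ splits, and $P(K=1)=0$. For nonempty $B\subseteq\{1,\ldots,n\}$, let $\Delta_B$ be the set of marks with support exactly $B$, and let $\bar\Delta_B$ be the set with support contained in $B$.

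Fix $B$ with $H(\Delta_B)>0$. Its complement is nonempty, since otherwise (3) would give $P(K=1)>0$. Let $K'$ be the number of shocks fatal to components outside $B$. Let $r$ and $r'$ be the largest values that $K$ and $K'$ take with positive probability. We claim that

$$r\le r'+1. \tag{8}$$

Consider the event $D_\varepsilon=\{\Theta_j\le\varepsilon\text{ for all }j\in B\}$. With probability $1-e^{-b\varepsilon}$, where

$$b=\int_{\Delta_B}\min_{j\in B}\omega_j\,dH>0,$$

some shock has $\omega\in\Delta_B$ and $t\le\varepsilon\min_{j\in B}\omega_j$. For a fixed $i\notin B$, this event is independent of $\{Z_i>1\}$. When both occur, $R>1$ and $Z_j\le\varepsilon$ for all $j\in B$. Hence

$$P(D_\varepsilon)\ge e^{-1}(1-e^{-b\varepsilon}). \tag{9}$$

Suppose that $r\ge r'+2$. Then on $\{K=r\}$, almost surely at least two shocks are fatal to components in $B$. If also $D_\varepsilon$ occurs and $R\le1$, both have $t\le\varepsilon$. The probability that two shocks have $t\le\varepsilon$ is at most $(n\varepsilon)^2/2$. By (4) and Lemma 1,

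$$P(K=r)\,P(D_\varepsilon)\int_0^1\frac{\rho^{r-1}e^{-\rho}}{\Gamma(r)}\,d\rho\le\frac{(n\varepsilon)^2}2 .$$

This contradicts (9) as $\varepsilon\to0$, and proves (8).

Now suppose that the restriction of $H$ to $\bar\Delta_B$ is not a single atom. Distinct points of $\Delta$ are not proportional. So there are $i,j\in B$ such that a set of pairs $(\omega,\omega')\in\bar\Delta_B^2$ of positive $H\otimes H$ measure satisfies $\omega_i\omega'_j>\omega_j\omega'_i$. For each such pair and each $\delta>0$, the inequalities

$$t/\omega_i<\min(t'/\omega'_i,\ \delta),\qquad t'/\omega'_j<\min(t/\omega_j,\ \delta) \tag{10}$$

hold on a nonempty open subset of $(0,\delta)^2$. Indeed, it suffices to take $t,t'$ small with $\omega_j/\omega'_j<t/t'<\omega_i/\omega'_i$.

The shocks with marks outside $\bar\Delta_B$ determine $K'$. Choose $\delta$ so that, with positive probability, $K'=r'$ and none of these shocks has $t\le\delta$. Independently and with positive probability, exactly two shocks with marks in $\bar\Delta_B$ occur by time $\delta$, and they satisfy (10).

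On the intersection of these events, every other shock has $t/\omega_k>\delta$ for all $k$. The two shocks are therefore fatal to $i$ and $j$ respectively. Neither affects a component outside $B$, so $K\ge r'+2$. This contradicts (8).

Thus each of the finitely many sets $\Delta_B$ carries either no mass or a single atom.

**Lemma 5.** *If $Z$ splits and $P(K=1)=0$, then $H$ has finite support. Consequently $\ell=\ell_A$, where the columns of $A$ are the vectors $H(\{\omega\})\,\omega$ for the atoms $\omega$ of $H$.*

## 5. The Coefficient Matrix

Let $A$ be any nonnegative $n\times m$ matrix with unit row sums. For $t\in(0,\infty)^m$ and a nonzero $v\ge0$, the *leaders* of $v$ are the indices $e$ that maximize $v_e/t_e$. Call $t$ *generic* if each row of $A$ has exactly one leader, and then let $F(t)$ be the set of leaders of the rows. The generic vectors form an open set of full measure, on which $F$ is locally constant.

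The shocks for $\ell_A$ can be realized as independent Poisson streams, one for each nonzero column. Only the first shock of a stream can be fatal. Thus, for a vector $\xi$ of $m$ independent unit exponentials,

$$Z^A_j=\min_e\xi_e/a_{je},\qquad K=|F(\xi)|, \tag{11}$$

and $Z^A$ has survival function $e^{-\ell_A}$. Denote its parts by $R^A$ and $\Theta^A$.

In this model $K$ is a function of $\Theta^A$. For each map $\pi$ from rows to columns with all $a_{j\pi(j)}>0$, the vector $(\xi_{\pi(j)}/a_{j\pi(j)})_j$ has a density on a linear subspace $\Lambda_\pi$, whose dimension is the size of the image of $\pi$. It almost surely avoids any given subspace of smaller dimension, and it equals $Z^A$ when $\pi$ assigns to each row its leader. Hence, up to a null set,

$$\{K\le k\}=\Big\{\Theta^A\in\bigcup_{\dim\Lambda_\pi\le k}\Lambda_\pi\Big\}.$$

By Lemma 1, $Z^A$ splits exactly when $K$ is almost surely constant. This holds exactly when $|F(t)|$ is the same for all generic $t$.

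To compare this condition with elimination, note that for generic $t$,

$$\text{every leader of a nonzero }v\in L(A)\text{ belongs to }F(t). \tag{12}$$

Indeed, let $e$ lead $v$. Some positive multiple $v'$ of a row satisfies $v'\le v$ and $v'_e=v_e$, and then $e$ leads that row.

Suppose that $A$ is matroidal, so that $-\log L(A)$ is the set of vectors of a valuated matroid, say of rank $r^*$. Lemma 3.3 of Maclagan and Rincón (2018) states, in our notation, that for every $t$ the leader sets of the nonzero members of $L(A)$ are the nonempty unions of circuits of an ordinary matroid of rank $r^*$ on the $m$ columns. For generic $t$, each element of $F(t)$ is by itself a circuit of this matroid. By (12) there are no other circuits. Hence $|F(t)|=m-r^*$ is constant.

The converse is in the spirit of the greedy characterization of valuated matroids by Dress and Wenzel (1990), and we prove it directly. Suppose that $|F(t)|$ is constant on generic $t$. Let $u,v\in L(A)$ with $u_e=v_e>0$, and put $h=\max(u,v)$. Fix $f$ with $u_f\ne v_f$, say $u_f>v_f$. For small $\varepsilon>0$ set

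$$t_f=(1-2\varepsilon)h_f,\qquad t_e=(1-\varepsilon)h_e,\qquad t_g=h_g+\varepsilon\quad(g\ne e,f).$$

Then $f$ is the only leader of $u$, and $e$ is the only leader of $v$. Move $t$ by less than $\varepsilon$ so that it becomes generic and these two facts persist. By (12), $e,f\in F(t)$.

Now lower the coordinate $t_e$ to a value below $\varepsilon$, avoiding finitely many values so that the resulting vector $t'$ is generic. Each row keeps its leader or changes it to $e$. So $F(t')\subseteq F(t)$, and the two sets are equal because they have the same size. In particular $f\in F(t')$. Some row $a$ therefore has $a_f>0$ and

$$a_g/a_f\le t'_g/t'_f\qquad\text{for all }g.$$

Let $\varepsilon\to0$ along a sequence for which this row is the same. Then $t'_e\to0$, and $t'_g\to h_g$ for $g\ne e$. The vector $w^f=(h_f/a_f)a\in L(A)$ thus satisfies

$$w^f\le h,\qquad w^f_e=0,\qquad w^f_f=h_f.$$

The maximum of the $w^f$ over all $f$ with $u_f\ne v_f$, taken to be 0 if $u=v$, is the vector required for elimination. This completes the following equivalence.

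**Lemma 6.** *For a nonnegative matrix $A$ with unit row sums, the following are equivalent: $Z^A$ splits; $|F(t)|$ has the same value $r$ for all generic $t$; $A$ is matroidal.*

We call $r$ the *rank* of $A$ and of the tropical linear space it generates. Clearly $1\le r\le n$.

## 6. The Classification

Let $A$ be matroidal, let $\alpha>0$, and let $V$ have gauge $\ell_A^{(\alpha)}$. By (5), $V^{1/\alpha}$ has gauge $\ell_A$. Lemmas 2 and 6 show that $V$ splits and that

$$\Theta_V\overset d=(\Theta^A)^\alpha. \tag{13}$$

This gives sufficiency in Theorem 2, and shows that (c) implies (b) in Theorem 1.

For $\alpha\le1$, let $W$ be a positive stable stress, independent of $Z^A$, with $Ee^{-uW}=e^{-u^\alpha}$. When $\alpha=1$, $W=1$. Conditioning on $W$ shows that

$$Z=(Z^A/W)^\alpha \tag{14}$$

has survival function $\exp(-\ell_A^{(\alpha)})$. So (2) is a survival function.

Now assume (b). If $\ell(z)=\max_jz_j$, then (c) holds with $A$ a single column of ones. Otherwise Lemmas 4, 5 and 6 give $\sigma\ge1$ and a matroidal $A$ with $\ell^{(\sigma)}=\ell_A$. This is (c) with $\alpha=1/\sigma$.

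Clearly (b) implies (a). Conversely, let $N$ be the function in (a), so that $N(Z)=N(\Theta)R$. The direction and $\Theta$ determine each other. By (4), the conditional moment generating function of $N(Z)$ given $\Theta$ is finite exactly on $(-\infty,1/N(\Theta))$. Independence forces $N(\Theta)$ to be almost surely constant, and (b) follows.

For necessity in Theorem 2, let $V$ have gauge $\ell$ and split. Lemma 3 gives $s>0$ with $\ell^{(s)}\in\mathcal L$. By (5) and Lemma 2, the vector with survival function $\exp(-\ell^{(s)})$ splits. As just proved, $\ell^{(s)}=\ell_A^{(\beta)}$ for some $0<\beta\le 1$ and some matroidal $A$. Hence $\ell=\ell_A^{(\beta/s)}$.

It remains to separate the singular case. If $r=n$, no two rows share a leader at a generic $t$. Taking $t_e$ very small shows that column $e$ has at most one positive entry. Then $\ell_A(z)=\sum_jz_j$, so (2) is (1) and $\Theta^A$ is uniform on $\Delta$.

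If $r<n$, then almost surely two rows $i\ne j$ share a leader $e$ in (11), and $\Theta^A_i/\Theta^A_j=a_{je}/a_{ie}$. By (13), almost surely some ratio $V_i/V_j$ is one of the finitely many numbers $(a_{je}/a_{ie})^\alpha$. The law of $V$ is then singular. When $V=Z$, so is the law of $X$. Therefore Theorems 1 and 2 are proved. ∎

## 7. The General Moment

Let $X$ have survival function (2), where $A$ is matroidal of rank $r$. By (4), $R^A$ is gamma distributed with shape $r$. By (14),

$$R=-\log S(X)\overset d=(R^A/W)^\alpha.$$

This law depends on $A$ only through $r$, so it can be computed from the $r\times r$ identity matrix. It is therefore the mixed gamma law in equation (6) of Lee and Wen (2006), with $n$ replaced by $r$.

Taking moments of one coordinate in (14) gives $EW^{-\alpha c}=\Gamma(1+c)/\Gamma(1+\alpha c)$ for $c\ge0$. Hence

$$ER^c=\frac{\Gamma(1+c)\,\Gamma(r+\alpha c)}{\Gamma(r)\,\Gamma(1+\alpha c)},\qquad q(s)=\prod_{i=1}^{r-1}\left(1-\frac{\alpha s}i\right).$$

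The radial law thus determines $r$, and it determines $\alpha$ when $r\ge2$. In that case (7) shows that $\Theta_1^{1/\alpha}$ has the beta distribution with parameters $1$ and $r-1$. By (6),

$$P(\Theta>z)=\big(1-\ell_A(z^{1/\alpha})\big)_+^{\,r-1}.$$

For $\alpha=1$ this specifies the law of $\Theta^A$, which takes the place of the Dirichlet distribution.

Therefore, for $i_1,\ldots,i_n\ge0$ and $c=\sum_ji_j/\gamma_j$, the general moment is

$$E\prod_{j=1}^nX_j^{i_j}=\Big(\prod_{j=1}^n\lambda_j^{i_j}\Big)\,\frac{\Gamma(1+c)\,\Gamma(r+\alpha c)}{\Gamma(r)\,\Gamma(1+\alpha c)}\;E\prod_{j=1}^n(\Theta^A_j)^{\alpha i_j/\gamma_j}. \tag{15}$$

When $r=n$, the last factor is a Dirichlet integral and (15) becomes equation (9) of Lee and Wen.

## 8. Application

Consider a connected network with $d$ nodes and $m$ links. Suppose that the link lifetimes follow (1), with common shape $\gamma$ and arbitrary scales $\eta_e$. A ring, that is, a cycle of the graph, fails when its first link fails. Put $b_e=\eta_e^{-\gamma/\alpha}$ and $b(C)=\sum_{e\in C}b_e$. The lifetimes of rings $C_1,\ldots,C_n$ have a survival function of the form (2), with

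$$a_{je}=\frac{b_e\,1\{e\in C_j\}}{b(C_j)},\qquad\lambda_j=b(C_j)^{-\alpha/\gamma},\qquad\gamma_j=\gamma.$$

By (5) and Lemmas 2 and 6, their standardized vector splits exactly when the number of links that fail first in some observed ring does not depend on the order of failure.

Suppose that all rings are observed. A link fails first in some ring exactly when its endpoints are joined by links that fail later. These are the links rejected when a spanning tree is built greedily in reverse order of failure, and there are always $m-d+1$ of them. The vector therefore splits, with $r=m-d+1$, whatever the scales.

Table 1 treats the complete network on four nodes. Each link lies in two of the three quadrilaterals, so these always fail through two links. The first failure also destroys two of the four triangles. The remaining two fail together if their common link fails next, and separately otherwise. In particular, splitting is not inherited by subvectors.

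Table 1. Rings of the complete network on four nodes.

| Rings observed | $n$ | Number of links responsible | Splits |
|---|---|---|---|
| All rings | 7 | 3 | Yes |
| Quadrilaterals | 3 | 2 | Yes |
| Triangles | 4 | 2 or 3 | No |

When all seven rings are observed, $-\log S(X)$ is independent of the angular part and has the trivariate radial density

$$\tfrac12\left[(1-\alpha)(2-\alpha)+3\alpha(1-\alpha)\rho+\alpha^2\rho^2\right]e^{-\rho},\qquad\rho>0.$$

In these examples each nonzero coefficient is a row factor times a column factor. Theorem 1 also contains models without this form. For $0<\tau<1$, take

$$A=\frac1{2+\tau}\begin{pmatrix}0&\tau&1&1\\ \tau&0&1&1\\ 1&1&0&\tau\\ 1&1&\tau&0\end{pmatrix},$$

which is not of product form because $a_{12}a_{34}\ne a_{14}a_{32}$. It suffices to consider generic $t$ with distinct coordinates, and by symmetry we may assume that $t_1$ is the smallest. Rows 3 and 4 then have leader 1, and row 1 does not. Row 2 has either leader 1 or the same leader as row 1. Hence $A$ is matroidal of rank 2, and the radial part of (2) has density $(1-\alpha+\alpha\rho)e^{-\rho}$ for every $\tau\in(0,1)$.
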